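\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\rt}{\mathbf{r}}
\newcommand{\tm}{\mathbf{t}}
\newcommand{\PF}{\mathtt{PF}}

\begin{document}

\title{Tight Bounds for Moving Between Network Models\\ with the Same Pareto Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much room and how many validity-preserving operations are needed to turn one network model of a multiobjective discrete optimization problem into another. The operations of Bergman, Bodur, Cardonha, and Cire, used in both directions, can be forced through exponentially large networks. We show that with one more operation, the mirror image of their node merge, any two valid networks are connected through networks whose size is essentially the sum of theirs, with a number of operations nearly linear in their number of paths. Both bounds are tight for two objectives. In particular, a network may be exponentially larger than necessary and still have to grow before it can shrink appreciably. Local operations may also need exponential time to discard arcs that lie only on strictly dominated paths. The lower bounds use no complexity assumption.
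\end{abstract}

\section{Introduction}

A \textit{network model} stores the Pareto frontier of a multiobjective discrete optimization problem (MODO) as the set of nondominated path weights of a layered graph. Such models were introduced by \citet{BBCC}, who used them to enumerate frontiers with up to seven objectives. A valid network need not represent the feasible set, so the same problem has many valid networks, and their sizes can be very different. To exploit this freedom, those authors simplify a network by \textit{validity-preserving operations} (VPOs), which shift weights, merge nodes, and remove arcs.

In this paper we ask whether these operations reach every valid network, and at what price. There are two resources to consider. One is the size of the networks met along the way, since memory is what limits network models in practice. The other is the number of operations. With one objective the matter is simple, because linearly many VPOs shrink any network to a single path. With two objectives it is not.

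\textit{Contributions.} Our first contribution is an upper bound. The original operations and their inverses connect any two valid networks, but sometimes only through networks of exponential size (Theorem~\ref{thm:original}). One additional operation removes this defect. If nodes with identical \emph{incoming} arcs may also be merged, then $\N$ can be turned into $\N'$ without ever exceeding $|\N|+|\N'|+3dn$ arcs, where $n$ is the number of arc layers and $d$ bounds the out-degree below the root. The number of operations is $O(n)$ per path of the two networks (Theorem~\ref{thm:upper}).

Our second contribution is that neither bound can be substantially improved. We construct biobjective networks for which every transformation must at some moment hold $(1-o(1))(|\N|+|\N'|)$ arcs, even if arbitrary sets of arcs may be inserted or deleted whenever the frontier stays the same (Theorem~\ref{thm:size}). For the same networks, which have $P$ paths in total, every transformation by VPOs through networks of polynomial size takes $P^{1-o(1)}$ operations (Theorem~\ref{thm:cost}). The exponential lower bound extends to every rule that rewrites a bounded number of layers while preserving the frontiers between their boundary nodes, and it holds on an open set of arc weights.

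We review related work in \S\ref{sec:lit} and fix the definitions in \S\ref{sec:models}. The upper bounds are in \S\ref{sec:upper} and the lower bounds in \S\ref{sec:lower}, and \S\ref{sec:conclusion} concludes. The longer proofs are collected in Appendix~\ref{sec:proofs}.

\section{Literature Review}\label{sec:lit}

The weight shift and the node merge descend from the reduction of decision diagrams by \citet{Bryant} and its weighted version by \citet{Hooker}. In those settings a diagram represents a function in a fixed variable order, and reduction ends in a canonical form. \citet{BBCC} require only that the frontier be preserved. They add rules for removing arcs, and they prove that detecting a removable arc is NP-hard. That result rules out efficient simplification if $\mathrm{P}\ne\mathrm{NP}$, but it does not say which networks can be reached or how long a sequence of operations must be.

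The closest completeness result is due to \citet{LY}. They give local moves that connect any two acyclic graphs with the same tropical path polynomial. Their proof passes through a normal form with a separate chain for every monomial, which is exponentially large in general. Our Theorem~\ref{thm:original}(a) is an argument of the same kind, and the rest of this paper concerns the quantitative questions that such arguments leave open. For weighted automata over several semirings, \citet{BLS} connect equivalent automata by forward and backward state merges, their inverses, and circulations of weights. The mirror merge is their backward merge. \citet{EM} show that chains of simulations do not suffice for general automata over the tropical semiring.

A sequence of VPOs can also be read as a proof that two networks have the same frontier. Exponential lower bounds are known for restricted equational proofs of polynomial identities \citep{HT}, for bounded-depth fragments of the algebraic monotone calculus \citep{Part}, and for min-plus refutations with coefficients or exponents written in unary \citep{HS}. Those systems differ from ours, and we claim no bounds for them. In our setting the intermediate networks may carry any real weights, and an operation may exploit any numerical coincidence or dominance among them.

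We borrow several techniques. The upper bound inserts paths in lexicographic order, as in the construction of acyclic automata by \citet{Daciuk}. The lower bounds use opposed objectives \citep{Hansen}, the exchange of partial solutions in monotone computations \citep{JS}, error-correcting codes as hard sets for branching programs \citep{Okol}, and bottleneck counting \citep{Haken}. The size bound imitates an obstruction from combinatorial reconfiguration \citep{Ito}: a vertex cover of a complete bipartite graph cannot move from one side to the other without containing both.

\section{Network Models and Their Operations}\label{sec:models}

Let $[k]:=\{1,\dots,k\}$, and compare vectors componentwise. A \emph{network} $\N$ is a directed multigraph with node layers $1,\dots,n+1$. The first layer consists of the root $\rt$ and the last of the terminal $\tm$. Each arc $a$ leads from one layer to the next and has a weight $w(a)\in\mathbb{R}^K$, and the weight of a path is the sum of its arc weights. A path from $\rt$ to $\tm$ is \emph{complete}, and every node is required to lie on a complete path. The \emph{size} $|\N|$ is the number of arcs. All objectives are maximized, and $\PF(\N)$ is the set of nondominated weights of complete paths.

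Two networks are \emph{equivalent} if they have the same $n$ and the same frontier. Any two valid networks of a MODO are equivalent. Conversely, every network is valid for a binary program with linear objectives, namely its unit-flow formulation, if the number of layers is not tied to the number of variables. We write $\N\parallel\N'$ for the network obtained by identifying the two roots and the two terminals, and $\N[u,v]$ for the union of the paths from $u$ to $v$.

The pair $(u,v)$ is \emph{isolating} if every arc incident to a node of $\N[u,v]$ other than $u$ and $v$ belongs to $\N[u,v]$.\footnote{\citet{BBCC} also forbid further arcs out of $u$ or into $v$. Removal remains a VPO without that condition, since a complete path that uses an arc of $\N[u,v]$ still visits $u$ and $v$. Only Theorem~\ref{thm:original}(a) relies on the more permissive definition.} The following operations are those of \citet[Proposition~1, Theorems~1 and~3]{BBCC}.
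\begin{itemize}
\item \emph{Shift.} At a node other than $\rt$ and $\tm$, add a vector to all incoming arcs and subtract it from all outgoing arcs.
\item \emph{Merge.} If the outgoing arcs of two nodes can be paired so that paired arcs have the same head and weight, identify the nodes and keep one arc of each pair. The inverse, a \emph{split}, divides the incoming arcs of a node between two copies.
\item \emph{$\Delta$-removal.} Let $(u,v)$ be isolating and at most $\Delta$ layers apart. If deleting an arc of $\N[u,v]$ leaves $\PF(\N[u,v])$ unchanged, delete it, together with whatever no longer lies on a complete path.
\end{itemize}
A $1$-removal deletes an arc that has a parallel arc of at least the same weight. We call it a \emph{parallel removal}.

\begin{proposition}
If $K=1$, then $O(|\N|)$ shifts, merges, and parallel removals reduce $\N$ to a single path.
\end{proposition}
\begin{proof}
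Proceed from layer $n$ upward. When the next layer has a single node, keep one heaviest arc out of each node of the current layer. Unless that layer is the first, shift these weights to zero and merge all its nodes.
\end{proof}

\section{Connecting Valid Network Models}\label{sec:upper}

\subsection{The Original Operations}

The node merge treats the two directions of a network differently. The following example shows that this matters.

\begin{example}\label{ex:mirror}
Let $k\ge2$ and $Y:=\{0,1,\dots,2^k-1\}\cup\{2^{k+1}\}$. All weights have the form $(y,-y)$, and we specify $y$. Take two branches of $k$ arc layers that end at $\tm$. The first has two parallel arcs, of weights $0$ and $2^{j-1}$, in its $j$-th layer. The second is a path of weight $2^{k+1}$. In $\N$ both branches start at one node, which is joined to $\rt$ by an arc of weight $0$. In $\N'$ they start at two different nodes, each joined to $\rt$ by an arc of weight $0$. Both networks have at most $3k+2$ arcs and frontier $\{(y,-y):y\in Y\}$. \hfill$\square$
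\end{example}

\begin{theorem}\label{thm:original}
Fix $\Delta\ge2$, and allow shifts, merges, $\Delta$-removals, and their inverses.
\begin{itemize}
\item[(a)] Any two equivalent networks are connected by a sequence of these operations.
\item[(b)] Every such sequence between the networks of Example~\ref{ex:mirror} contains a network of size at least $2^{k/\Delta}$.
\end{itemize}
\end{theorem}

\subsection{The Mirror Merge}

\begin{definition}
If the incoming arcs of two nodes can be paired so that paired arcs have the same tail and weight, a \emph{mirror merge} identifies the nodes and keeps one arc of each pair. Its inverse is a \emph{mirror split}. The \emph{elementary operations} are shifts, merges, mirror merges, parallel removals, and their inverses.
\end{definition}

A mirror merge is a merge in the reversed network, so it is a VPO and is equally easy to detect. It settles Example~\ref{ex:mirror} in one move. The next theorem shows that no other operation is missing.

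\begin{theorem}\label{thm:upper}
Let $\N$ and $\N'$ be equivalent networks, with any number of objectives and with $P$ complete paths in total. Let $d\ge1$ bound the out-degree of every node other than the roots. Then $O(nP)$ elementary operations transform $\N$ into $\N'$ through networks of size at most
\[
|\N|+|\N'|+3dn .
\]
\end{theorem}

Thus a smallest valid network can be reached from any valid network, and the extra room needed is essentially the size of the target. The proof builds $\N'$ next to $\N$ one path at a time and then takes $\N$ apart. This looks wasteful in both resources, but we now show that it is essentially optimal in both.

\section{Lower Bounds}\label{sec:lower}

\subsection{Steps and Their Cost}

The lower bounds hold for a much larger class of operations.

\begin{definition}
A \emph{step} is a shift, a merge, a split, a mirror merge, a mirror split, or one of the following:
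\begin{itemize}
\item[(i)] an \emph{insertion}, which passes to any equivalent network that contains the current one;
\item[(ii)] a \emph{deletion}, which passes to any equivalent subnetwork.
\end{itemize}
A \emph{bypass} is a pair $(\gamma,\gamma')$ of paths of the current network with the same endpoints and $w(\gamma')\ge w(\gamma)$. The \emph{cost} of a deletion is the least $k\ge1$ for which some $k$ bypasses turn every complete path into a path of the subnetwork, by successive substitutions of $\gamma'$ for $\gamma$. Every other step has cost $1$, and the cost of a sequence is the sum over its steps.
\end{definition}

Every elementary operation is a step of cost $1$. In a network of size $s$, a $\Delta$-removal has cost at most $s^\Delta$, since one bypass for each path from $u$ to $v$ suffices. More generally, suppose that $\Delta$ consecutive arc layers are replaced by any others with the same frontier between each pair of boundary nodes. This is an insertion followed by a deletion of cost at most $s^\Delta$. Insertions need no justification at all.

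\subsection{Network Model Construction}\label{sec:construction}

We first define a set $S$ of integer vectors and then encode it in two objectives. The set has a \emph{core} that can be represented in two ways, and its other points reveal which way a network uses.

Fix a prime $q$ and integers $1\le\kappa_1,\kappa_2\le q/3$ and $2\le\tau\le q$. Put $\alpha_\sigma:=q^{\kappa_\sigma}$ for $\sigma\in\{1,2\}$ and $Q:=\{0,\dots,q-1\}$. There are three \emph{blocks} $b\in[3]$, with parameters
\[
(\ell_1,m_1):=(3\kappa_1,2\kappa_1),\qquad(\ell_2,m_2):=(3\kappa_2,2\kappa_2),\qquad(\ell_3,m_3):=(q,\lfloor q/\tau\rfloor).
\]
For a word $x\in Q^{\ell_b}$ and \emph{carries} $c\in Q^{m_b}$, define $h^b(x,c)\in\mathbb{Z}^{m_b}$ by
\[
h^b_j(x,c):=\sum_{i\in[\ell_b]}\big(i^{\,j-1}x_i \bmod q\big)-q\,c_j .
\]
Let $C_b$ be the set of words $x$ with $h^b(x,c)=0$ for some $c$. This is the linear code modulo $q$ whose parity-check matrix is the Vandermonde matrix $(i^{\,j-1})$, in which any $m_b$ columns are independent. Hence distinct words of $C_b$ differ in more than $m_b$ positions, and
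\[
|C_1|=\alpha_1,\qquad |C_2|=\alpha_2,\qquad |C_3|\ge q^{\,q-q/\tau}.
\]

Let $\Gamma$ be the set of triples $g=(\sigma,j,v)$ with $\sigma\in\{1,2\}$, $j\in[m_{3-\sigma}+m_3]$, and $v$ an integer with $0<|v|<q^2$. A \emph{point} is a vector
\[
\big(e(x^1),\,e(x^2),\,e(x^3),\;z^1,\,z^2,\;(y^g)_{g\in\Gamma}\big),
\]
where $x^b\in Q^{\ell_b}$, $z^\sigma\in\mathbb{Z}^{m_{3-\sigma}+m_3}$, and $y^{(\sigma,j,v)}\in\mathbb{Z}^{m_\sigma}$. Here $e(x)$ replaces each symbol of $x$ by the corresponding unit vector of length $q$. We define three kinds of sets of points. In each, the vectors $z$ and $y$ that are not mentioned are zero, and unrestricted words and carries range over all their values.
\begin{itemize}
\item The \emph{core} $C$: $x^b\in C_b$ for all $b\in[3]$.
\item The set $M^\sigma$: $x^\sigma\in C_\sigma$ and $z^\sigma=\big(h^{3-\sigma}(x^{3-\sigma},c),\,h^3(x^3,c')\big)$.
\item The set $T^g$ for $g=(\sigma,j,v)$: $z^\sigma=\big(h^{3-\sigma}(x^{3-\sigma},c),\,h^3(x^3,c')\big)$ and $y^g=h^\sigma(x^\sigma,c'')$, subject only to $z^\sigma_j=v$.
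\end{itemize}
Let $T^\sigma$ be the union of the sets $T^{(\sigma,j,v)}$, and let $S:=C\cup T^1\cup T^2$. This union is disjoint, because a point of $S$ lies in $T^\sigma$ exactly when $z^\sigma\ne0$. A point of $M^\sigma$ lies in $C$ if $z^\sigma=0$. Otherwise it lies in $T^\sigma$, as we can choose $c''$ with $h^\sigma(x^\sigma,c'')=0$. Therefore
\begin{equation}\label{eq:sandwich}
C\subseteq M^\sigma\subseteq C\cup T^\sigma .
\end{equation}

For an integer vector $\xi$, let $\varphi(\xi):=\sum_i\xi_i(4q^2)^{i-1}$ and $\hat\xi:=(\varphi(\xi),-\varphi(\xi))$. If all entries of $\xi$ are smaller than $4q^2$ in absolute value, then $\varphi(\xi)=0$ implies $\xi=0$. The entries of points of $S$ are smaller than $q^2$ in absolute value.

\begin{proposition}\label{prop:networks}
There are biobjective networks $\N_1$ and $\N_2$ with frontier $\{\hat\xi:\xi\in S\}$ and with $n=5\kappa_1+5\kappa_2+q+\lfloor q/\tau\rfloor\le5q$ such that
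\[
\alpha_\sigma\le|\N_\sigma|\le\alpha_\sigma+O(q^7).
\]
They have $O(q^{n+3})$ complete paths, out-degree at most $q$ below the root, and integer weights of $O(q^4\log q)$ bits.
\end{proposition}
\begin{proof}
A point of $M^\sigma$ or $T^g$ is a sum of one contribution for each symbol and each carry. An arc that contributes $\xi$ receives the weight $\hat\xi$.

The network for $M^\sigma$ has one node per layer. Its root has $\alpha_\sigma$ parallel arcs that list $C_\sigma$. Each remaining symbol or carry has a layer of $q$ parallel arcs, and single arcs of weight zero fill the unused layers. The network for $T^{(\sigma,j,v)}$ chooses one symbol or carry in each of its $n$ layers. Its nodes record the partial sum of $z^\sigma_j$, and only paths that end with the value $v$ are kept. It has fewer than $2q^2$ nodes per layer and so $O(q^4)$ arcs.

Let $\N_\sigma$ be the parallel composition of the networks for $M^\sigma$ and for all nonempty $T^g$, $g\in\Gamma$. By \eqref{eq:sandwich}, its path weights are the vectors $\hat\xi$ with $\xi\in S$, none of which dominates another. The bounds follow from $|\Gamma|=O(q^3)$.
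\end{proof}

We call a sequence of steps \emph{successful} if it ends at $\N_2$ or at any network of size less than $\alpha_1$.

\subsection{Size of the Intermediate Networks}

\begin{theorem}\label{thm:size}
Every successful sequence of steps that starts at $\N_1$ contains a network of size at least $\alpha_1+\alpha_2-1$.
\end{theorem}

The cost of the sequence plays no role here. The idea is to view $C_1\times C_2$ as a grid. We show that every valid network, however it is organized, must cover this grid by rows, columns, and single cells, and must spend an arc on each. The network $\N_1$ uses all rows, and they cannot be given up before the columns are in place.

\begin{corollary}\label{cor:stuck}
There are biobjective networks of arbitrarily large size $s$ that are equivalent to a network of size $O(\log^8 s)$, although every network reachable from them by steps without exceeding size $s$ has at least $s-O(\log^7 s)$ arcs.
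\end{corollary}
\begin{proof}
Take $\N_1$ with $\kappa_1=\lfloor q/3\rfloor$ and $\kappa_2=8$, so that $q=O(\log s)$. For large $q$ we have $s=\alpha_1+O(q^7)<\alpha_1+\alpha_2-1$. By Theorem~\ref{thm:size}, no sequence within size $s$ goes below $\alpha_1$ arcs.
\end{proof}

A simplifier that never enlarges the network is therefore exponentially far from optimal on these instances, even with an oracle for the NP-hard arc removal problem.

\subsection{Number of Operations}

A \emph{perturbation} of a network subtracts from each arc weight its own vector in $[0,\varepsilon]^2$, possibly zero, where $\varepsilon:=1/(8n^2)$.

\begin{theorem}\label{thm:cost}
Consider a successful sequence of steps that starts at a perturbation of $\N_1$ or of $\N_1\parallel\N_2$. If all its networks have size at most $s$, then its cost is at least
\[
\frac{q^{\,q-q/\tau}}{2\,(s+1)^{\tau}} .
\]
\end{theorem}

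One pair of networks now shows that both bounds of Theorem~\ref{thm:upper} are tight.

\begin{corollary}\label{cor:tight}
Let $\kappa_1=\kappa_2=8$ and $\tau=\lfloor\sqrt q\rfloor$, and let $P$ be the total number of complete paths of $\N_1$ and $\N_2$. As $q\to\infty$, the following hold for transformations of $\N_1$ into $\N_2$ by elementary operations.
\begin{itemize}
\item[(a)] The least possible peak size is $(1+o(1))(|\N_1|+|\N_2|)$, which is $(2+o(1))|\N_1|$.
\item[(b)] Among transformations of peak size at most $2^{\sqrt q}$, the least possible number of operations is $P^{1+o(1)}$.
\end{itemize}
\end{corollary}
\begin{proof}
We have $|\N_\sigma|=(1+o(1))q^8$, $dn=O(q^2)$, and $P=q^{(1+o(1))q}$. Theorem~\ref{thm:upper} gives both upper bounds. Theorems~\ref{thm:size} and~\ref{thm:cost} give the lower bounds, since $(2^{\sqrt q}+1)^\tau=q^{o(q)}$.
\end{proof}

The difficulty does not depend on ties between paths. The next corollary is an unconditional counterpart, for sequences of steps, of the NP-hardness of arc removal.

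\begin{corollary}\label{cor:dominated}
For every $\eta\in(0,1)$ there are $\theta>0$ and arbitrarily large biobjective networks $\N$ with the following properties, which hold on an open set of arc weights. All but $|\N|^\eta$ arcs lie only on complete paths that are strictly dominated in both objectives. Yet every sequence of steps that lowers the size by $|\N|^\eta$ has cost or peak size at least $2^{|\N|^\theta}$.
\end{corollary}
\begin{proof}
Fix $\kappa_1>7/\eta$, $\kappa_2=1$, and $\tau=2$. In $\N_1\parallel\N_2$, lower the arcs of $\N_1$ by any vectors in $(\varepsilon/2,\varepsilon)^2$ and those of $\N_2$ by any vectors in $(0,\varepsilon/2)^2$. Each path of $\N_1$ is now strictly dominated by a path of $\N_2$ that represents the same point. For large $q$, both $|\N_2|$ and $|\N|-\alpha_1$ are smaller than $|\N|^\eta$. The sequence is thus successful, and its cost times $2(s+1)^2$ is at least $q^{q/2}$.
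\end{proof}

\section{Conclusion}\label{sec:conclusion}

Once the mirror merge is added, elementary operations connect all valid networks of a MODO. In the worst case the room they need is essentially the sum of the two sizes, and within that room they must do about as much work as listing all paths. For implementations, the results suggest adding the mirror merge and allowing a network to grow temporarily.

Our hard instances are constructed for the purpose and have large coefficients. We do not know whether similar barriers occur for random knapsack or set packing instances. In addition, Theorem~\ref{thm:cost} charges a deletion by its bypasses, so it does not bound the running time of a method that certifies deletions in some other way, for example with an integer programming solver. Theorem~\ref{thm:size} applies to such methods as well.

\appendix

\section{Proofs}\label{sec:proofs}

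\subsection{Proof of Theorem~\ref{thm:original}}

(a) Call a network \emph{$j$-flat} if its part from layer $j$ onward is a single path with zero weights. Every network is $(n+1)$-flat. Suppose that it is $(j+2)$-flat with $j\ge1$, and let $v$ be the node of layer $j+2$. Split the nodes of layer $j+1$ until each has one incoming arc. Then $(u,v)$ is isolating for every $u$ in layer $j$. For each path from $u$ to $v$, of weight $y$ say, add a path through a new middle node with arc weights $y$ and $0$. This is the inverse of a $2$-removal. Delete the old arcs out of layer $j$ by $2$-removals, and merge all new middle nodes. The network is now $(j+1)$-flat.

In a $2$-flat network, parallel removals leave exactly one arc out of the root for each point of the frontier. Equivalent networks therefore reach the same network, and all operations used are reversible.

(b) Suppose that every network in the sequence has fewer than $2^{k/\Delta}$ arcs. In each of them, the two objectives of a complete path sum to at most zero, with equality exactly when its weight is on the frontier. Call such a path \emph{efficient}. If two efficient paths exchange their parts after a common node, both resulting paths are efficient. Hence the first objectives of the efficient paths through a node $u$ form a sumset $L(u)+R(u)$, where $L(u)$ comes from their parts before $u$ and $R(u)$ from their parts after $u$. Call $u$ \emph{full} if this sumset is $Y$.

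If $L+R=Y$, then $L$ or $R$ is a singleton. Indeed, translate them so that both have minimum $0$. Then both are subsets of $Y$ and their maxima sum to $2^{k+1}$, so one maximum is $0$. A node in the first $\Delta+1$ layers is reached by fewer than $2^k<|Y|$ paths from the root. Consequently,
\begin{equation}\label{eq:full}
|L(u)|=1\quad\text{for every full node $u$ in the first $\Delta+1$ layers.}
\end{equation}

Layer $2$ contains a full node in $\N$ but not in $\N'$. We obtain a contradiction by showing that each operation preserves the existence of a full node $u$ in layer $2$. This is clear for shifts, merges, inverse removals, and splits of other nodes. If $u$ is split, a copy that receives the first arc of an efficient path is full by \eqref{eq:full}.

Consider finally a removal within an isolating pair $(u',v)$. Every efficient path through the removed arc can be rerouted between $u'$ and $v$ with the same weight. So every full node that is not an interior node of $\N[u',v]$ remains full. If $u$ is an interior node, then $u'=\rt$ and all complete paths through $u$ visit $v$. Thus $v$ is full, remains full, and lies in the first $\Delta+1$ layers. By \eqref{eq:full}, the second node of any efficient path through $v$ in the new network is full. \qed

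\subsection{Proof of Theorem~\ref{thm:upper}}

It suffices to transform $\N$ into $\N\parallel\N'$ within the stated bounds. The same construction transforms $\N'$ into $\N\parallel\N'$, and we run it backward.

Let $\pi$ be a path from the root with fewer than $n$ arcs. To \emph{unzip} $\pi$, go through its arcs in order, and whenever the head of the current arc has other incoming arcs, split it so that the current arc alone enters one copy. Then continue from that copy. Afterward each node of $\pi$ other than the root has exactly one incoming arc. This takes fewer than $n$ splits and adds at most $dn$ arcs.

\emph{Adding a separate path.} Let $p'$ be a complete path of $\N'$. By equivalence, $\N$ has a complete path $p$ with $w(p)\ge w(p')$. Unzip the first $n-1$ arcs of $p$. Next to its last arc $a$, add a parallel arc of weight $w(a)-w(p)+w(p')\le w(a)$. For $j=n,n-1,\dots,2$, apply a mirror split to the node of $p$ in layer $j$, giving the most recently added arc to a new node. The new node receives a copy of the unique incoming arc, which becomes the most recently added arc. We obtain the unzipped network in parallel with a path of weight $w(p')$. Undo the unzipping by merges, and use $n-1$ shifts to give the new path the arc weights of $p'$. Thus $O(n)$ operations lead from $\N$ to $\N\parallel p'$, with at most $dn+n$ extra arcs at any time. They are unaffected by further networks in parallel with $\N$.

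\emph{Storing the paths added so far.} Treat the arcs of $\N'$ as distinct letters. Let $p_1,p_2,\dots$ be its complete paths in lexicographic order, and let $W_i:=\{p_1,\dots,p_i\}$. For a prefix $\pi$ of a word of $W_i$, let $W_i/\pi$ be the set of its completions in $W_i$. Define a network $\D_i$ whose nodes are the distinct sets $W_i/\pi$. Whenever $\pi a$ is also such a prefix, there is one arc with label $a$ and weight $w(a)$ from $W_i/\pi$ to $W_i/(\pi a)$. Then $\D_1$ is the path $p_1$, and the last $\D_i$ is $\N'$.

If $\pi$ is not a prefix of $p_i$, then $W_i/\pi$ consists of all paths of $\N'$ from the end of $\pi$ to $\tm$. So, apart from at most one node per layer, the nodes of $\D_i$ are copies of distinct nodes of $\N'$. The out-degree of the root is at most that in $\N'$, and all other out-degrees are at most $d$. Hence $|\D_i|\le|\N'|+dn$.

\emph{From $\N\parallel\D_i$ to $\N\parallel\D_{i+1}$.} Add $p_{i+1}$ as a separate path. Let $\pi$ be its longest prefix that is also a prefix of a word of $W_i$. Unzip $\pi$ in $\D_i$. Going down from the root, mirror merge each node of $\pi$ with the corresponding node of the separate path. In the resulting network, the arcs out of each node have distinct labels, and the complete paths spell exactly $W_{i+1}$.

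Now go up from layer $n$ and merge nodes with equal sets of completions. Once the next layer has been treated, such nodes have outgoing arcs with the same labels and heads, so these merges are legal. The result is $\D_{i+1}$.

The total size never exceeds $|\N|+(|\N'|+dn)+dn+n$. Each round creates $O(n)$ nodes and uses $O(n)$ operations apart from its final merges. Each merge destroys a node created in some round, so the total is $O(n)$ operations per path. \qed

\subsection{Structure of Networks Equivalent to the Construction}

Call a network \emph{admissible} if it is equivalent to a perturbation of $\N_1$ or of $\N_1\parallel\N_2$. All networks in Theorems~\ref{thm:size} and~\ref{thm:cost} are admissible. Put $\delta:=2n\varepsilon=1/(4n)$. The following two properties hold for the perturbations and depend only on the frontier, so every admissible network has them.
\begin{itemize}
\item[(A1)] Every complete path has weight at most $\hat\xi$ for some $\xi\in S$.
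\item[(A2)] For every $\xi\in S$, some complete path has weight at least $\hat\xi-(\delta/2,\delta/2)$.
\end{itemize}
The \emph{level} of a path is the sum of its two objectives. By (A1), complete paths have level at most $0$. A complete path is \emph{high} if its level is at least $-\delta$. Let $\Hi$ be the subnetwork formed by the arcs of high paths. The first lemma recovers the points of $S$ from the two objectives.

\begin{lemma}\label{lem:lift}
For every complete path $p$ of $\Hi$ there is exactly one $\xi\in S$ with $w(p)\le\hat\xi$, which we denote by $\lambda(p)$. If complete paths of $\Hi$ satisfy $w(p_1)+w(p_2)=w(p_3)+w(p_4)$, then $\lambda(p_1)+\lambda(p_2)=\lambda(p_3)+\lambda(p_4)$.
\end{lemma}
\begin{proof}
Let $\mu(u)$ be the largest level of a path from $\rt$ to $u$. Consider an arc from $u$ to $v$, of level $\beta$, on a high path whose part after $v$ has level $\beta'$. Then $\mu(u)+\beta+\beta'\ge-\delta$ and $\mu(v)+\beta'\le0$, so $\beta\ge\mu(v)-\mu(u)-\delta$. Summing along $p$ shows that its level is at least $\mu(\tm)-n\delta\ge-(n+1)\delta>-1/2$.

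Hence $w(p)\le\hat\xi$ implies $\varphi(\xi)-1/2<w_1(p)\le\varphi(\xi)$, and this determines $\xi$. For the second claim, $\varphi(\lambda(p_1)+\lambda(p_2)-\lambda(p_3)-\lambda(p_4))$ is an integer of absolute value less than $1$. So it is zero, and the entries of its argument are smaller than $4q^2$ in absolute value.
\end{proof}

The path in (A2) is high. Its value of $\lambda$ is $\xi$, because $\hat\xi'\ge\hat\xi-(\delta/2,\delta/2)$ forces $\varphi(\xi')=\varphi(\xi)$. Also, if $p$ is high and $w(p')\ge w(p)$, then $p'$ is high and $\lambda(p')=\lambda(p)$.

A \emph{core path} is a complete path $p$ of $\Hi$ with $\lambda(p)\in C$. A \emph{detour} of a complete path $p$ of $\Hi$ is a nonempty path $\rho$ of $\Hi$ whose endpoints lie on $p$. Let $p[\rho]$ be the path obtained by following $\rho$ between them. The \emph{effect} of $\rho$ is $\lambda(p[\rho])-\lambda(p)$, and $\rho$ \emph{leads into} whichever of $C$, $T^1$, $T^2$ contains $\lambda(p[\rho])$. Two detours or subpaths are \emph{disjoint} if they have no arc layer in common. A core path has \emph{side} $\sigma$ if it has two disjoint detours that lead into $T^\sigma$.

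\begin{lemma}\label{lem:detours}
\begin{itemize}
\item[(a)] The effect of a detour depends only on the detour and the subpath it replaces. In particular, the effects of disjoint detours add.
\item[(b)] Disjoint detours do not change the same position of a word $x^b$.
\item[(c)] Disjoint detours of a core path that both leave the core lead into the same $T^\sigma$.
\item[(d)] No core path has both sides.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $p$ and $p'$ share the replaced subpath, then $w(p[\rho])+w(p')=w(p)+w(p'[\rho])$, and Lemma~\ref{lem:lift} applies.

(b) Otherwise, taking both detours would produce an entry $-1$ in $e(x^b)$.

(c) Otherwise, taking both would produce a point of $S$ with $z^1\ne0$ and $z^2\ne0$.

(d) Take two disjoint detours for each side. Among these four, one that ends earliest is disjoint from the later detour of the other pair. This contradicts (c).
\end{proof}

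An arc \emph{fixes} block $b$ if it lies on a core path and all core paths through it have the same word $x^b$. The next lemma is the main structural fact.

\begin{lemma}\label{lem:fix}
Let $\sigma\in\{1,2\}$. If no arc of a core path $p$ fixes block $\sigma$, then $p$ has side $3-\sigma$. Consequently, every core path has an arc that fixes block $1$ or block $2$.
\end{lemma}
\begin{proof}
Write $\kappa:=\kappa_\sigma$, and let $u_1,\dots,u_{n+1}$ be the nodes of $p$. Let $I_i$ be the set of positions of $x^\sigma$ changed by some detour from $\rt$ to $u_i$. Define $J_i$ in the same way for detours from $u_i$ to $\tm$. Then $I_1=J_{n+1}=\emptyset$, and $|I_i|+|J_i|\le3\kappa$ by Lemma~\ref{lem:detours}(b).

The $i$-th arc of $p$ lies on a core path with a different codeword $x^\sigma$. That path arises from $p$ by replacing the parts before $u_i$ and after $u_{i+1}$, so the two codewords differ only within $I_i\cup J_{i+1}$. Therefore
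\begin{equation}\label{eq:spread}
|I_i|+|J_{i+1}|>2\kappa\qquad\text{for all }i\in[n].
\end{equation}
In particular $I_n\ne\emptyset$. Let $f$ be the first index with $I_f\ne\emptyset$. By \eqref{eq:spread}, $|J_f|>2\kappa$, and so $|I_f|<\kappa$. Let $l\ge f$ be the last index with $J_l\ne\emptyset$. By \eqref{eq:spread}, $|I_l|>2\kappa$, and so $|J_l|<\kappa$.

Choose detours $\rho$ from $\rt$ to $u_f$ and $\rho'$ from $u_l$ to $\tm$ that change $x^\sigma$. They are disjoint. Each of the paths $p[\rho]$, $p[\rho']$, and $p[\rho][\rho']$ differs from $p$ in at least one and fewer than $2\kappa$ positions of $x^\sigma$. So none of the three has $x^\sigma\in C_\sigma$. By Lemma~\ref{lem:detours}(c), $\rho$ and $\rho'$ both lead into $T^\sigma$ or both lead into $T^{3-\sigma}$.

Suppose that they lead into $T^\sigma$. A point of $T^\sigma$ with $x^\sigma\notin C_\sigma$ has $y^g\ne0$ for exactly one triple $g=(\sigma,j,v)$, and it satisfies $z^\sigma_j=v$. The vectors $y$ and $z$ vanish on $p$, effects add, and no point of $S$ has two nonzero vectors $y^g$. Hence $p[\rho]$ and $p[\rho']$ have the same triple $g=(\sigma,j,v)$. Then $p[\rho][\rho']$ has $z^\sigma_j=2v\ne0$, so its point lies in $T^\sigma$ and has a triple of its own. That triple can only be $g$, which forces $z^\sigma_j=v$, a contradiction.

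The last assertion follows from Lemma~\ref{lem:detours}(d).
\end{proof}

\begin{lemma}\label{lem:count}
Let the network have at most $s$ arcs, and let $\gamma$ be a path in it, possibly empty. Consider the core paths that contain $\gamma$ and do not have two disjoint detours that leave the core and are disjoint from $\gamma$. These paths have at most $(s+1)^\tau$ distinct words $x^3$. In particular, this holds for the core paths without a side.
\end{lemma}
\begin{proof}
Let $p$ be such a path. Consider a family of pairwise disjoint detours of $p$ that change $x^3$ and are disjoint from $\gamma$. At most one of them leaves the core. Each of the others changes more than $q/\tau$ of the $q$ positions, so by Lemma~\ref{lem:detours}(b) there are at most $\tau-1$ others. The family thus has at most $\tau$ members.

Call a subpath of $p$ \emph{rigid} if no detour between its two endpoints changes $x^3$. Empty subpaths are rigid. Scan each of the at most two parts of $p$ outside $\gamma$ as follows. Take its longest rigid initial piece, record the next arc if there is one, and restart after that arc. Each recorded arc, together with the piece before it, is spanned by a detour that changes $x^3$. So at most $\tau$ arcs are recorded.

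Suppose that $p$ and $p'$ record the same set of arcs. Both contain these arcs and $\gamma$, so $p'$ arises from $p$ by replacing rigid pieces. By Lemma~\ref{lem:detours}(a), they have the same $x^3$. There are at most $(s+1)^\tau$ sets of at most $\tau$ arcs. For the last assertion, take $\gamma$ empty and use Lemma~\ref{lem:detours}(c).
\end{proof}

Finally, we record how these notions behave under a step. A shift changes none of them. Every other step gives a map $F$ from one of its two networks, the \emph{finer} one, to the other, the \emph{coarser} one. For an insertion or a deletion, $F$ is the inclusion and is injective on arcs. For a merge, a mirror merge, or an inverse of either, $F$ is the identification. It is then surjective on arcs and bijective on complete paths. In all cases $F$ preserves incidences and weights, and so it maps high paths to high paths. Therefore:
\begin{itemize}
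\item[(F)] The map $F$ sends core paths to core paths with the same $\lambda$, and detours to detours with the same effect. If $p$ has side $\sigma$, then so does $F(p)$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:size}}

Call an arc a \emph{row arc} if it fixes block $1$ but not block $2$, a \emph{column arc} if it fixes block $2$ but not block $1$, and a \emph{cell arc} if it fixes both. In a network $\N$ of the sequence, let $i$ be the number of words of $C_1$ that no row arc fixes. Let $j$ be the number of words of $C_2$ that no column arc fixes.

Each of the $ij$ pairs of such words occurs on a core path, by (A2). The arc that Lemma~\ref{lem:fix} provides on this path must be a cell arc, and different pairs need different cell arcs. Hence
\[
|\N|\ge(\alpha_1-i)+(\alpha_2-j)+ij=\alpha_1+\alpha_2-1+(i-1)(j-1).
\]
Suppose that all networks of the sequence have size less than $\alpha_1+\alpha_2-1$. Then in each of them exactly one of $i$ and $j$ is zero. In $\N_1$ we have $i=0$, because the arcs that list $C_1$ are row arcs. The last network has $j=0$: either it is $\N_2$, or it has fewer than $\alpha_1$ arcs and so $i>0$. Thus some step, which cannot be a shift, leads from a network with $i=0$ to one with $j=0$. The first has at least $\alpha_1$ row arcs and the second at least $\alpha_2$ column arcs.

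By (F), every pair $(x^1,x^2)$ that occurs on a core path through an arc $a$ also occurs on a core path through $F(a)$. So $F$ maps no row arc to a column arc and no column arc to a row arc. If $F$ is injective, take the images of the relevant arcs of the finer network. If $F$ is surjective, take one preimage of each relevant arc of the coarser network. In either case we find $\alpha_1+\alpha_2$ distinct arcs in a single network, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:cost}}

We first choose $x^1\in C_1$ so that every core path of the last network with this word has side $2$. If that network has fewer than $\alpha_1$ arcs, take a word that no arc fixes and apply Lemma~\ref{lem:fix}. If it is $\N_2$, any word will do. Indeed, its core paths lie in the part that represents $M^2$. There, replacing the arc of one symbol of $x^3$ by a parallel arc is a detour that leaves the core, since $m_3\ge1$. It leads into $T^2$ by \eqref{eq:sandwich}, and two different symbols give disjoint detours.

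Fix any $x^2\in C_2$. For each $x^3\in C_3$, take the path that represents the core point with words $x^1,x^2,x^3$ in the part of the first network that represents $M^1$. This path is high, and it has side $1$ by the argument just given.

We follow these $|C_3|$ paths through the sequence. A shift or an insertion leaves a path in place. Merges, splits, and their mirror versions carry it along by the bijection on complete paths. For a deletion of cost $k$, fix $k$ bypasses as in the definition of cost. Apply them to the path one substitution at a time, inside the old network, and then pass to the subnetwork. The weight of a path never decreases, so it remains a high core path with the same $\lambda$. At the end it has side $2$, and so by Lemma~\ref{lem:detours}(d) it does not have side $1$.

Charge each path to the step in which it first loses side $1$. By (F), this cannot happen in a shift or in a passage to a coarser network. Two cases remain.

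\emph{The path passes to a finer network.} If it had side $2$ there, then by (F) it would have had both sides before. So it has no side in the finer network. By Lemma~\ref{lem:count}, this happens to at most $(s+1)^\tau$ of our paths in any one step.

\emph{A bypass $(\gamma,\gamma')$ is substituted.} Suppose that before the substitution the path has two disjoint detours that leave the core and are disjoint from $\gamma$. By Lemma~\ref{lem:detours}(c) and (d), they lead into $T^1$. By Lemma~\ref{lem:detours}(a), they remain detours with the same effects afterward, so the path keeps side $1$. A path that loses side $1$ is therefore among those counted in Lemma~\ref{lem:count} for $\gamma$. This happens to at most $(s+1)^\tau$ of our paths for each bypass.

A step of cost $k$ is thus charged at most $(k+1)(s+1)^\tau\le2k(s+1)^\tau$ times. The total charge is $|C_3|\ge q^{\,q-q/\tau}$, and the bound follows. \qed

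\end{document}
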